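# Lower bounds for time-diagonalized preconditioners for Crank–Nicolson discretization of a parabolic optimal control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Wu precondition the Schur complement of a Crank–Nicolson optimal control system by a product of two block α-circulant matrices. They prove that the preconditioned spectrum lies in $[3/8,3/2]$ when α is small. The price is a time transform with condition number about $1/\alpha$, and we determine how far this price can be reduced.

For horizon $T=1$, step size $\tau$ and regularization parameter $\gamma\in[\tau^4,1]$, put $\Theta=\gamma^{1/4}/\tau$. Their theorem requires a transform with condition number of order at least $\Theta^2$. For the heat equation we show that the exact order for their preconditioner is $\Theta$, and that no other block α-circulant factor does better. A rank-one correction in time lowers the order to $\Theta^{1/2}$ for every spatial matrix with positive semidefinite symmetric part.

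Our main result is that $\Theta^{1/2}$ is optimal in the worst case over these matrices. The lower bound covers every preconditioner whose factor is block diagonalized by two square time transforms, even if the transforms and blocks depend on the problem. Convection-dominated convection–diffusion realizes the worst case, and no such bound holds for symmetric spatial matrices. The lower bounds concern condition numbers, not iteration counts.

## 1. Introduction

We study the distributed control problem

$$
\min_{y,u}\ \tfrac12\|y-y_d\|^2_{L^2(\Omega\times(0,T))}+\tfrac\gamma2\|u\|^2_{L^2(\Omega\times(0,T))}
\quad\text{subject to}\quad y_t+\mathcal Ly=u,
$$

with $\gamma>0$, given initial data and homogeneous Dirichlet conditions. Let $L_h\in\mathbb R^{J\times J}$ discretize $\mathcal L$. Throughout we assume

$$
L_h+L_h^{\rm T}\succeq O. \tag{1.1}
$$

This includes the diffusion operators of Lin and Wu [1] and also allows convection.

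Take $N\ge2$ steps of size $\tau=T/N$. Let $Z$ be the $N\times N$ lower shift matrix, and put $B_1=I-Z$, $B_2=I+Z$ and $B=B_2^{-1}B_1$. The Crank–Nicolson optimality system has the matrix

$$
\begin{bmatrix}
\frac\tau2B_2\otimes I& B_1^{\rm T}\otimes I+\frac\tau2B_2^{\rm T}\otimes L_h^{\rm T}\\
B_1\otimes I+\frac\tau2B_2\otimes L_h&-\frac\tau{2\gamma}B_2^{\rm T}\otimes I
\end{bmatrix}.
$$

As in [1], right multiplication by ${\rm blockdiag}(B_2\otimes I,B_2^{\rm T}\otimes I)^{-1}$ makes it symmetric. Up to a scalar factor, the resulting Schur complement is

$$
{\bf K}=c^2I+{\bf G}{\bf G}^{\rm T},\qquad {\bf G}=B\otimes I+I\otimes A,\qquad A=\frac\tau2L_h,\qquad c=\frac{\tau}{2\sqrt\gamma}.
$$

The matching Schur complement preconditioner of Pearson and Wathen [2, 3] is ${\bf P}={\bf R}{\bf R}^{\rm T}$ with ${\bf R}={\bf G}+cI$; see also [4] for Crank–Nicolson. To obtain a parallel-in-time (PinT) method, Lin and Wu replace ${\bf R}$ by a block α-circulant matrix ${\bf R}_\alpha$. For symmetric $L_h$ and ${\bf P}_\alpha={\bf R}_\alpha{\bf R}_\alpha^{\rm T}$, they prove that the spectrum $\sigma({\bf P}_\alpha^{-1}{\bf K})$ lies in $[3/8,3/2]$ if

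$$
0<\alpha\le\nu:=\min\Big\{\frac\tau{24\sqrt\gamma},\frac{\tau^{3/2}}{2\sqrt{6\gamma}\,T},\frac{\tau^2}{8\sqrt{3\gamma}\,T},\frac13\Big\}.
$$

The preconditioned conjugate gradient (PCG) method then has rate at most $1/3$.

The time transform $W$ that block diagonalizes ${\bf R}_\alpha$ has condition number about $1/\alpha$. This number governs the amplification of rounding errors in diagonalization methods [5], and the experiments in [1] use α as small as $1.78\times10^{-8}$. We ask how much of this ill-conditioning is necessary.

For GMRES, a choice $\alpha=O(\sqrt\tau)$ is known to suffice in several settings. Lin and Ng [6] treat forward problems, and Hon, Fung and Lin [7] treat backward Euler control. The closest upper bound is due to Fung and Hon [8], who treat Crank–Nicolson control with symmetric $L_h$. Sufficient conditions for general block Toeplitz systems appear in [9]. For symmetric $L_h$, one can also drop a cross term and use an orthogonal time transform [10, 11].

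On the negative side, Noutsos, Serra Capizzano and Vassalos [12] exclude spectral equivalence for multilevel Toeplitz matrices within prescribed matrix algebras. We know of no earlier lower bound for ${\bf K}$ that allows an arbitrary time transform.

Our results are expressed through

$$
\delta_0=\max\{1/N,\,2c\},\qquad
\Theta=\max\{1,\sqrt{N/\delta_0}\}=\max\Big\{1,\ N\min\{1,\gamma^{1/4}T^{-1/2}\}\Big\}.
$$

In this notation $\nu\le\Theta^{-2}/3$. Write $\kappa$ for the ratio of the extreme eigenvalues of the preconditioned matrix. We make three contributions.

1. **The threshold for α-circulant factors.** The interval $[3/8,3/2]$ remains valid for ${\bf P}_\alpha$ up to $\alpha=1/(27\Theta)$ (Theorem 3). Conversely, if $L_h$ has a real eigenvalue $\lambda$, every block α-circulant factor with $0<\alpha\le1$ has $\kappa\ge\alpha^2\Theta^2/(50(1+\lambda T))$ (Theorem 6).

2. **A better preconditioner.** After a rank-one correction in time, the same interval is obtained with $\alpha=1/(15\sqrt\Theta)$ (Theorem 4). For $T=1$ and $\tau^4\le\gamma\le1$, this is of order $\sqrt\tau\,\gamma^{-1/8}$.

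3. **A lower bound for all time transforms.** For suitable nonsymmetric $L_h$ satisfying (1.1), every preconditioner in the class of Definition 1 obeys $\kappa\,{\rm cond}(W)^2\ge\Theta/6400$ (Theorem 8). Up to a constant, this trade-off is attained for every prescribed bound on ${\rm cond}(W)$ between $1$ and $\sqrt\Theta$. Theorem 9 gives the corresponding result for one-dimensional convection–diffusion.

Section 2 defines the preconditioners, and Section 3 proves the upper and lower bounds. Section 4 applies them to the heat and convection–diffusion equations. Section 5 concludes.

## 2. Time-Diagonalized Preconditioners and the Corrected PinT Preconditioner

Unmarked norms are Euclidean or spectral, and ${\rm cond}(W)=\|W\|\|W^{-1}\|$.

**Definition 1.** A preconditioner is *time-diagonalized* if it has the form

$$
\widetilde{\bf P}=\widetilde{\bf R}\widetilde{\bf R}^*,\qquad
\widetilde{\bf R}=(V\otimes I)\,{\rm blockdiag}(A_1,\dots,A_N)\,(W\otimes I),
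$$

where $V,W\in\mathbb C^{N\times N}$ and $A_k\in\mathbb C^{J\times J}$ are invertible.

All these matrices may depend on $L_h$, $\tau$ and $\gamma$. The blocks need not be functions of $L_h$, and the transforms need not be fast. With $W=I$, the class contains every Hermitian positive definite preconditioner that is block diagonal in some temporal basis, such as a Fourier, sine or wavelet basis.

Put $M=cI+A$, so that ${\bf R}=B\otimes I+I\otimes M$. Let $v=B_2^{-1}e_1=(1,-1,1,\dots)^{\rm T}$. The matrix $B$ has unit diagonal and entries $2(-1)^{i-j}$ below it. Hence, as observed in [1], its symmetric part has rank one:

$$
B=2B_2^{-1}-I,\qquad B+B^{\rm T}=2vv^{\rm T}. \tag{2.1}
$$

Let $Z_\alpha=Z+\alpha e_1e_N^{\rm T}$. A *block α-circulant* matrix is a sum $\sum_{j=0}^{N-1}Z_\alpha^j\otimes E_j$ with arbitrary blocks $E_j$. Let $F$ be the unitary Fourier matrix and $D_\alpha={\rm diag}(\alpha^{(j-1)/N})_{j=1}^N$. Then

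$$
Z_\alpha=D_\alpha^{-1}F\,{\rm diag}(z_k)\,F^*D_\alpha,
$$

where the $z_k$ are the $N$th roots of α [13]. Thus invertible block α-circulant factors fit Definition 1 with $W=F^*D_\alpha=V^{-1}$. For $0<\alpha\le1$ we have ${\rm cond}(W)=\alpha^{-(N-1)/N}\le1/\alpha$. The factor used in [1] is

$$
{\bf R}_\alpha={\bf R}+\alpha(-1)^N(B^{\rm T}-I)\otimes I. \tag{2.2}
$$

We now define the corrected preconditioner. For $0<\alpha<1$ and $\omega>0$, set

$$
C_\alpha=(I+Z_\alpha)^{-1}(I-Z_\alpha),\qquad H=(B+\omega I)(C_\alpha+\omega I)^{-1},
$$

$$
{\bf R}_{\alpha,\omega}=(H\otimes I)(C_\alpha\otimes I+I\otimes M),\qquad
{\bf P}_{\alpha,\omega}={\bf R}_{\alpha,\omega}{\bf R}_{\alpha,\omega}^{\rm T}.
$$

The eigenvalues $\lambda_k=(1-z_k)/(1+z_k)$ of $C_\alpha$ have positive real part, so these matrices are invertible. The matrix $H$ is chosen so that ${\bf R}_{\alpha,\omega}={\bf R}$ when $M=\omega I$.

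Put $p=(1-\omega)/(1+\omega)$. Since $Z_\alpha^N=\alpha I$,

$$
(1-\alpha p^N)\,e_N^{\rm T}(I-pZ_\alpha)^{-1}=(p^{N-1},\dots,p,1)=e_N^{\rm T}(I-pZ)^{-1}. \tag{2.3}
$$

We also have $B-C_\alpha=2\alpha\,ve_N^{\rm T}(I+Z_\alpha)^{-1}$ and $(I+Z_\alpha)(C_\alpha+\omega I)=(1+\omega)(I-pZ_\alpha)$. Therefore

$$
H=I+\alpha vq^{\rm T},\qquad
q^{\rm T}=\frac{2\,(p^{N-1},\dots,p,1)}{(1+\omega)(1-\alpha p^N)},\qquad
\|q\|\le\frac1{(1-\alpha)\sqrt\omega}, \tag{2.4}
$$

where the bound uses $1-p^2=4\omega/(1+\omega)^2$. Writing $M=\omega I+(M-\omega I)$ gives

$$
{\bf R}_{\alpha,\omega}={\bf R}+\alpha\,vq^{\rm T}\otimes(M-\omega I). \tag{2.5}
$$

A system with ${\bf R}_{\alpha,\omega}$ is solved in three steps.

- **(a)** Apply $F^*D_\alpha H^{-1}\otimes I$, using the Sherman–Morrison formula and FFTs.
- **(b)** Solve the $N$ independent systems with matrices $\lambda_kI+M$.
- **(c)** Apply $D_\alpha^{-1}F\otimes I$.

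The transposed solve uses the transposed steps in reverse order. The extra work compared with [1] is $O(NJ)$.

For $\omega=1$, the matrix $(B_2\otimes I){\bf R}_{\alpha,1}=(I-Z_\alpha)\otimes I+(I+Z_\alpha)\otimes M$ is the α-circulant block of Fung and Hon [8]. The free parameter ω is what permits α to exceed the order $\sqrt\tau$.

## 3. Spectra of the Preconditioned Matrices and Optimality of the Time Transform

We first bound the preconditioned spectra. We then prove a lower bound for α-circulant factors, and finally one for arbitrary time transforms.

### 3.1. Upper bounds

**Lemma 1.** We have $\frac12{\bf P}\preceq{\bf K}\preceq{\bf P}$. If $\|{\bf R}^{-1}\widetilde{\bf R}-I\|\le0.15$, then $\sigma((\widetilde{\bf R}\widetilde{\bf R}^*)^{-1}{\bf K})\subset[3/8,3/2]$.

**Proof.** The first claim is the bound of [2, 3]. It follows from ${\bf P}-{\bf K}=c({\bf G}+{\bf G}^{\rm T})\succeq O$ and $2{\bf K}-{\bf P}=({\bf G}-cI)({\bf G}-cI)^{\rm T}$.

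The hypothesis on $\widetilde{\bf R}$ gives $0.85^2\,{\bf P}\preceq\widetilde{\bf R}\widetilde{\bf R}^*\preceq1.15^2\,{\bf P}$. Finally, $1/(2\cdot1.15^2)>3/8$ and $0.85^{-2}<3/2$. □

Call $Y_0>0$ *admissible* if either $Y_0=N$, or $\|Mw\|^2\le4Y_0\,{\rm Re}(w^*Mw)$ for all $w\in\mathbb C^J$.

**Lemma 2.** For admissible $Y_0$,

$$
\|{\bf R}^{-1}(v\otimes I)\|^2\le1/\delta_0,\qquad \|{\bf R}^{-1}(v\otimes M)\|^2\le Y_0 .
$$

**Proof.** Let $\|w\|=1$, and let ${\bf x}={\bf R}^{-1}(v\otimes w)$ have blocks $x_1,\dots,x_N$. Then ${\bf R}^{-1}(v\otimes Mw)$ has blocks $Mx_n$.

Multiplying ${\bf Rx}=v\otimes w$ by $B_2\otimes I$ gives

$$
x_n=\big[(I+M)^{-1}(I-M)\big]^{n-1}(I+M)^{-1}w .
$$

Since $M+M^{\rm T}\succeq O$, the number $\|(I+M)z\|$ is at least each of $\|z\|$, $\|Mz\|$ and $\|(I-M)z\|$. Hence $\|x_n\|\le1$ and $\|Mx_n\|\le1$. Both squared norms in the lemma are therefore at most $N$.

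Next put $s=(v^{\rm T}\otimes I){\bf x}$. Taking the real part of ${\bf x}^*{\bf Rx}$ and using (2.1), we obtain

$$
\sum_n{\rm Re}(x_n^*Mx_n)={\rm Re}(s^*w)-\|s\|^2\le\tfrac14 .
$$

The left side is at least $c\|{\bf x}\|^2$. Under the second admissibility condition it is also at least $\sum_n\|Mx_n\|^2/(4Y_0)$. Both claims follow. □

**Theorem 3.** If $0<\alpha\le1/(27\Theta)$, then $\sigma({\bf P}_\alpha^{-1}{\bf K})\subset[3/8,3/2]$.

**Proof.** By (2.1) and (2.2),

$$
{\bf R}_\alpha-{\bf R}=2\alpha(-1)^N(vv^{\rm T}-B_2^{-1})\otimes I .
$$

Lemma 2 gives $\|{\bf R}^{-1}(vv^{\rm T}\otimes I)\|\le\sqrt{N/\delta_0}\le\Theta$. The $j$th column of $B_2^{-1}$ is $Z^{j-1}v$, and $Z\otimes I$ commutes with ${\bf R}$. So for any ${\bf x}$ with blocks $x_j$,

$$
\|{\bf R}^{-1}(B_2^{-1}\otimes I){\bf x}\|\le\sum_j\|{\bf R}^{-1}(v\otimes x_j)\|\le\delta_0^{-1/2}\sum_j\|x_j\|\le\Theta\|{\bf x}\|.
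$$

Thus $\|{\bf R}^{-1}{\bf R}_\alpha-I\|\le4\alpha\Theta<0.15$, and Lemma 1 applies. □

**Theorem 4.** Let $Y_0$ be admissible, and set

$$
Q_0=\max\{1,\sqrt{Y_0/\delta_0}\},\qquad \omega=\sqrt{\delta_0Y_0},\qquad \alpha=\frac1{15\sqrt{Q_0}} .
$$

(i) The preconditioner ${\bf P}_{\alpha,\omega}$ is time-diagonalized with ${\rm cond}(W)\le15\sqrt{Q_0}$, and $\sigma({\bf P}_{\alpha,\omega}^{-1}{\bf K})\subset[3/8,3/2]$.

(ii) For every $\chi\in[1,15\sqrt{Q_0}]$ there is a time-diagonalized preconditioner with ${\rm cond}(W)\le\chi$ and $\kappa\le900\,Q_0/\chi^2$.

The choice $Y_0=N$ needs no information about $L_h$ and gives $Q_0=\Theta$.

**Proof.** For (i), take $W=F^*D_\alpha$ and $V=HW^{-1}$. By (2.4), (2.5) and Lemma 2,

$$
\|{\bf R}^{-1}{\bf R}_{\alpha,\omega}-I\|
\le\frac\alpha{1-\alpha}\Big(\sqrt{\frac{Y_0}\omega}+\sqrt{\frac\omega{\delta_0}}\Big)
\le\frac{2\alpha\sqrt{Q_0}}{1-\alpha}\le\frac17 .
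$$

Lemma 1 gives the spectral inclusion, so $\kappa\le4$.

For (ii), use the factor ${\bf R}_{\alpha,\omega}(D_{1/(\alpha\chi)}\otimes I)$. Its transform is $W=F^*D_{1/\chi}$. The added diagonal matrix has condition number at most $1/(\alpha\chi)$, so $\kappa\le4/(\alpha\chi)^2$. □

**Remark 1.** In Theorems 3 and 4(i), the PCG error in the ${\bf K}$-norm after $k$ steps is at most $2\cdot3^{-k}$ times the initial error, as in [1]. For $Y_0=N$, (2.4) gives $\|H-I\|\le1/14$. In that case the other transform also satisfies ${\rm cond}(V)\le18\sqrt\Theta$.

### 3.2. A lower bound for block α-circulant factors

Both lower bounds use truncated discrete Laguerre functions as test vectors. Fix $\omega>0$, let $p=(1-\omega)/(1+\omega)$, and define

$$
\varphi(z)=\frac{z-p}{1-pz},\qquad \ell_j(z)=\frac{\sqrt{1-p^2}}{1-pz}\,\varphi(z)^j,
$$

$$
S=\varphi(Z)^{\rm T}=(\omega I-B^{\rm T})(\omega I+B^{\rm T})^{-1}.
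$$

Identify a function in the Hardy space $H^2$ with its sequence of Taylor coefficients. Let $f_j\in\mathbb R^N$ hold the first $N$ coefficients of $\ell_j$, and let $t_j$ be the $\ell^2$ norm of the remaining ones. Put $f_{-1}=0$.

**Lemma 5.** The $\ell_j$ are orthonormal, $\|S\|\le1$, $S^{\rm T}f_0=f_1$, and

$$
\|S^nf_j-f_{j-n}\|\le t_j\qquad(j\ge0,\ 0\le n\le j+1).
$$

With $s=\min\{\omega,1/\omega\}$, we have $t_0=|p|^N\le e^{-2sN}$ and $t_j\le\sqrt2\,3^je^{-sN}$.

**Proof.** Multiplication by $\varphi$ is an isometry $\mathcal M$ of $H^2$ with $\mathcal M\ell_j=\ell_{j+1}$. The function $\ell_0$ is the normalized reproducing kernel at the zero $p$ of $\varphi$, so $\mathcal M^*\ell_0=0$. This gives orthonormality and $\mathcal M^{*n}\ell_j=\ell_{j-n}$, with $\ell_{-1}=0$.

The matrix of $\mathcal M$ is lower triangular with leading block $\varphi(Z)$. Hence $S^{\rm T}f_0=f_1$, and $\mathcal M^*$ acts as $S$ on polynomials of degree below $N$. In particular $\|S\|\le1$. The vector $S^nf_j-f_{j-n}$ is the truncation of $\mathcal M^{*n}(f_j-\ell_j)$, so its norm is at most $t_j$.

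A geometric sum gives $t_0=|p|^N$, and $|p|=(1-s)/(1+s)\le e^{-2s}$. Now let $\varrho=(2+s)/(2-s)\ge e^s$, so that $|p|\varrho<1$. On the circle $|z|=\varrho$,

$$
|\varphi(z)|\le\frac{\varrho-|p|}{1-|p|\varrho}=3,\qquad
{\rm mean}\,|\ell_0|^2=\frac{1-p^2}{1-p^2\varrho^2}\le\frac{1-|p|}{1-|p|\varrho}=2-s .
$$

Parseval's identity gives $\varrho^{2N}t_j^2\le2\cdot9^j$. □

The next theorem reflects a mismatch of boundary conditions in time. Manteuffel and Parter [14] identified the analogous obstruction for elliptic preconditioners.

**Theorem 6.** Let $\lambda$ be a real eigenvalue of $L_h$, and let $0<\alpha\le1$. For every invertible block α-circulant matrix ${\bf C}$, the preconditioner ${\bf C}{\bf C}^*$ has

$$
\kappa\ge\frac{\alpha^2\Theta^2}{50(1+\lambda T)} .
$$

**Proof.** By (1.1), $\lambda\ge0$. Choose a unit vector $w$ with $L_h^{\rm T}w=\lambda w$. Put $\mu=c+\tau\lambda/2$ and $\omega=\max\{\mu,1/N\}$, so that $\omega\le\delta_0(1+\lambda T)$.

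Since $\kappa\ge1$, it suffices to prove $\kappa\ge\alpha^2N/(50\omega)$ when $\omega\le N$. In that case Lemma 5 gives $t_0=|p|^N\le e^{-2}$.

The matrix $\Phi=\varphi(Z_\alpha)$ is a contraction, because

$$
\|(Z_\alpha-pI)x\|^2-\|(I-pZ_\alpha)x\|^2=(1-p^2)\big(\|Z_\alpha x\|^2-\|x\|^2\big)\le0 .
$$

Also $\Phi\otimes I$ commutes with ${\bf C}$, so $\|{\bf C}^*(\Phi^{\rm T}x\otimes w)\|\le\|{\bf C}^*(x\otimes w)\|$. Passing to the ${\bf K}$-norm, and then to the ${\bf P}$-norm by Lemma 1, gives

$$
\|(B^{\rm T}+\mu I)\Phi^{\rm T}x\|\le\sqrt{2\kappa}\,\|(B^{\rm T}+\mu I)x\| .
$$

By (2.1), $\|(B^{\rm T}+tI)x\|$ is nondecreasing in $t\ge0$. Moreover $B^{-1}=I+2\sum_{j\ge1}Z^j$ has norm at most $2N$, and $0\le\omega-\mu\le1/N$. Therefore

$$
\|(B^{\rm T}+\mu I)x\|\le\|(B^{\rm T}+\omega I)x\|\le3\|(B^{\rm T}+\mu I)x\|.
$$

Combining the last two displays and transposing, we get

$$
\|(B+\omega I)^{-1}\Phi(B+\omega I)\|\le3\sqrt{2\kappa}. \tag{3.1}
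$$

We now compute this matrix. We use (2.3) and the identities

$$
\Phi-\varphi(Z)=\alpha(1-p^2)(I-pZ)^{-1}e_1e_N^{\rm T}(I-pZ_\alpha)^{-1},
$$

$$
B+\omega I=(1+\omega)(I-pZ)B_2^{-1},\qquad 2\omega(B+\omega I)^{-1}=I+\varphi(Z).
$$

They yield

$$
(B+\omega I)^{-1}\Phi(B+\omega I)=\varphi(Z)+\frac{\alpha}{\sqrt\omega\,(1-\alpha p^N)}\,(f_0+f_1)\,e_N^{\rm T}B_2^{-1}.
$$

Here $\|e_N^{\rm T}B_2^{-1}\|=\sqrt N$ and $|1-\alpha p^N|\le1+e^{-2}$. Orthonormality of $\ell_0$ and $\ell_1$ gives

$$
\|f_0+f_1\|\ge f_0^{\rm T}(f_0+f_1)\ge1-t_0^2-t_0\ge1-e^{-4}-e^{-2}.
$$

So the rank-one term has norm at least $0.745\,\alpha\sqrt{N/\omega}$. By (3.1), its norm is at most $1+3\sqrt{2\kappa}\le(1+3\sqrt2)\sqrt\kappa$. Since $((1+3\sqrt2)/0.745)^2<50$, the claim follows. □

### 3.3. A lower bound for arbitrary time transforms

A matrix that commutes with a Jordan block is triangular Toeplitz. Hence the sign changes in a basis cannot all commute with a Jordan block of size at least two. The next lemma is a quantitative form of this classical fact. It makes no assumption on the conditioning of the basis.

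**Lemma 7.** Let $1/N\le\delta<Y\le N$ and $Q=\sqrt{Y/\delta}$. Let $\Gamma\subset\mathbb C$ be the circle with diameter $[\delta,Y]$. For an invertible $X\in\mathbb C^{N\times N}$, put

$$
\mathcal U=\{X\,{\rm diag}(\zeta_1,\dots,\zeta_N)\,X^{-1}:\ |\zeta_k|=1\}.
$$

If $\|(B^{\rm T}+\mu I)U(B^{\rm T}+\mu I)^{-1}\|\le\Lambda$ for all $U\in\mathcal U$ and $\mu\in\Gamma$, then $\Lambda\ge\sqrt Q/10$.

**Proof.** Suppose $\Lambda<\sqrt Q/10$. Since $I\in\mathcal U$, we have $\Lambda\ge1$ and hence $Q>100$. Apply Lemma 5 with $\omega=\sqrt{\delta Y}$. Both $\omega=Q\delta$ and $1/\omega=Q/Y$ are at least $Q/N$. Therefore

$$
\|f_0\|^2\ge0.99,\qquad t_j\le\sqrt2\,3^{3Q/4}e^{-Q}\le\sqrt2\,e^{-Q/6}\quad(j\le3Q/4). \tag{3.2}
$$

*Step 1: a commutator estimate.* Let $r=(Q-1)/(Q+1)$. The map $\mu=\omega(1-\rho)/(1+\rho)$ sends the circle $|\rho|=r$ onto $\Gamma$, and

$$
(1+\rho)(B^{\rm T}+\mu I)=(I-\rho S)(B^{\rm T}+\omega I).
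$$

Replace $X$ by $(B^{\rm T}+\omega I)X$, and redefine $\mathcal U$ accordingly. The hypothesis now says that

$$
(I-\rho S)U(I-\rho S)^{-1}=U+\sum_{n\ge0}\rho^{n+1}(US-SU)S^n
$$

has norm at most $\Lambda$ for all $|\rho|=r$ and $U\in\mathcal U$. Averaging over $\rho$ gives $\|U\|\le\Lambda$.

Multiply the series on the left by $f_0^{\rm T}$ and apply Parseval's identity. For the row vector $g=f_0^{\rm T}(US-SU)$ this gives

$$
\sum_{n\ge0}r^{2n+2}\|gS^n\|^2\le\Lambda^2 .
$$

Let $m=\lfloor Q/2\rfloor$. Since $r^{2m+2}\le r^Q\le e^{-2}$ and $Q>100$,

$$
\sum_{n=0}^mr^{2n+2}=\frac{(Q-1)^2}{4Q}\,(1-r^{2m+2})\ge\frac Q5 .
$$

The norms $\|gS^n\|$ are nonincreasing, so $\|gS^m\|\le\Lambda\sqrt{5/Q}<0.224$.

*Step 2: an approximate Toeplitz relation.* For $0\le j\le Q/4$,

$$
gS^mf_{j+m}=f_0^{\rm T}US^{m+1}f_{j+m}-f_1^{\rm T}US^mf_{j+m}.
$$

By Lemma 5 and (3.2), this differs from $f_0^{\rm T}Uf_{j-1}-f_1^{\rm T}Uf_j$ by at most $2\Lambda t_{j+m}<0.001$. With $\epsilon=0.225$ we obtain

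$$
|f_0^{\rm T}Uf_{j-1}-f_1^{\rm T}Uf_j|\le\epsilon,\qquad |f_0^{\rm T}Uf_j|\le\Lambda\qquad(U\in\mathcal U).
$$

Put $\phi_k=(f_0^{\rm T}X)_k$, $\phi_k'=(f_1^{\rm T}X)_k$ and $\psi_{k,j}=(X^{-1}f_j)_k$. Both expressions inside the absolute values are linear in the phases $\zeta_k$. Choosing the phases separately for each inequality and each $j$ gives

$$
\sum_k|\phi_k\psi_{k,j-1}-\phi_k'\psi_{k,j}|\le\epsilon,\qquad
\sum_k|\phi_k\psi_{k,j}|\le\Lambda\qquad(0\le j\le Q/4). \tag{3.3}
$$

*Step 3: exponential growth.* Let

$$
\mathcal I=\{k:|\phi_k'|\le|\phi_k|/2\},\qquad \Sigma_j=\sum_{k\in\mathcal I}|\phi_k\psi_{k,j}| .
$$

Since $\psi_{k,-1}=0$, the case $j=0$ of (3.3) gives $\sum_{k\notin\mathcal I}|\phi_k\psi_{k,0}|\le2\epsilon$. On the other hand, $\sum_k\phi_k\psi_{k,0}=\|f_0\|^2\ge0.99$. Hence

$$
\Sigma_0-2\epsilon\ge0.99-4\epsilon=0.09 .
$$

For $1\le j\le Q/4$, (3.3) gives $\Sigma_{j-1}\le\epsilon+\Sigma_j/2$. Equivalently,

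$$
\Sigma_j-2\epsilon\ge2(\Sigma_{j-1}-2\epsilon).
$$

Thus $\Lambda\ge\Sigma_{\lfloor Q/4\rfloor}\ge0.09\cdot2^{Q/4-1}$. For $Q>100$ this exceeds $\sqrt Q/10$, a contradiction. □

**Theorem 8.** Let $\delta\ge\delta_0$ and $0<Y\le N$. Suppose that for each $\eta\in[-Y,Y]$ there is a unit vector $w_\eta\in\mathbb C^J$ with

$$
\|(A^{\rm T}-{\bf i}\eta I)w_\eta\|\le\frac14\Big(\delta+\frac{\eta^2}Y\Big),\qquad {\bf i}=\sqrt{-1}. \tag{3.4}
$$

Then every time-diagonalized preconditioner for ${\bf K}$ satisfies

$$
\kappa\,{\rm cond}(W)^2\ge\frac1{6400}\sqrt{\frac Y\delta}.
$$

In particular, for all $N$, $T$ and $\gamma$ there is an $L_h$ satisfying (1.1) for which every such preconditioner has $\kappa\,{\rm cond}(W)^2\ge\Theta/6400$.

**Proof.** Put $\beta=\kappa\,{\rm cond}(W)^2$. Since $\beta\ge1$, we may assume $\delta<Y$. Define $\mathcal U$ as in Lemma 7 with $X=V^{-*}$. For $U=V^{-*}{\rm diag}(\zeta)V^*$,

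$$
\widetilde{\bf R}^*(U\otimes I)=\big(W^*{\rm diag}(\zeta)W^{-*}\otimes I\big)\widetilde{\bf R}^* .
$$

So $U\otimes I$ has norm at most ${\rm cond}(W)$ in the $\widetilde{\bf P}$-norm, and at most $\sqrt\beta$ in the ${\bf K}$-norm. With $n_\eta(x)=\|x\otimes w_\eta\|_{\bf K}$, this gives

$$
n_\eta(Ux)\le\sqrt\beta\,n_\eta(x). \tag{3.5}
$$

Write $d_\eta=\delta+\eta^2/Y$. We have

$$
n_\eta(x)^2=c^2\|x\|^2+\big\|(B^{\rm T}+{\bf i}\eta I)x\otimes w_\eta+x\otimes(A^{\rm T}-{\bf i}\eta I)w_\eta\big\|^2 .
$$

Since $c\le d_\eta/2$, assumption (3.4) implies

$$
\|(B^{\rm T}+{\bf i}\eta I)x\|-\tfrac14d_\eta\|x\|\ \le\ n_\eta(x)\ \le\ \|(B^{\rm T}+{\bf i}\eta I)x\|+\tfrac34d_\eta\|x\| . \tag{3.6}
$$

For every $z$ we have $2Y\|z\|\le\|(B^{\rm T}+{\bf i}YI)z\|+\|(B^{\rm T}-{\bf i}YI)z\|$. As $d_{\pm Y}\le2Y$, the left half of (3.6) yields

$$
Y\|z\|\le n_Y(z)+n_{-Y}(z). \tag{3.7}
$$

Now let $\mu=\xi+{\bf i}\eta\in\Gamma$. Then $\eta^2=(\xi-\delta)(Y-\xi)$, so $|\eta|\le Y$ and $d_\eta\le\xi\le Y$. Fix $x$, and put $b_1=\|(B^{\rm T}+{\bf i}\eta I)x\|$ and $b_2=\xi\|x\|$. By (2.1),

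$$
b_1^2+b_2^2\le\|(B^{\rm T}+\mu I)x\|^2 .
$$

The right half of (3.6) gives $n_Y(x)+n_{-Y}(x)\le2b_1+5Y\|x\|$. Together with (3.5) and (3.7), this shows

$$
\xi\|Ux\|\le\sqrt\beta\,(2b_1+5b_2).
$$

Using (3.5) and (3.6) once more, and then the Cauchy–Schwarz inequality,

$$
\|(B^{\rm T}+\mu I)Ux\|\le n_\eta(Ux)+\tfrac54\xi\|Ux\|\le\sqrt\beta\,\big(\tfrac72b_1+7b_2\big)\le8\sqrt\beta\,\|(B^{\rm T}+\mu I)x\| .
$$

Lemma 7 with $\Lambda=8\sqrt\beta$ proves the first claim.

For the second claim, take a real skew-symmetric $A$ that has an eigenvalue within $\delta_0/4$ of every point of $[-{\bf i}N,{\bf i}N]$. Then (3.4) holds with $\delta=\delta_0$ and $Y=N$. The first claim and $\beta\ge1$ give $\beta\ge\Theta/6400$. □

**Remark 2.** By Theorems 4 and 8, the smallest ${\rm cond}(W)$ compatible with the interval $[3/8,3/2]$ lies between $\sqrt\Theta/160$ and $15\sqrt\Theta$, in the worst case over (1.1). The same order is necessary for an estimate $\|\widetilde{\bf R}^{-1}{\bf R}-I\|\le1/2$, because such an estimate implies $\kappa\le18$. Norm estimates of this type underlie the GMRES theory in [9].

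**Remark 3.** Nonsymmetry of $L_h$ is essential for an unbounded lower bound. If $L_h$ is symmetric, then

$$
\widetilde{\bf P}=(BB^{\rm T}+c^2I)\otimes I+I\otimes A^2
$$

satisfies $\widetilde{\bf P}\preceq{\bf K}\preceq2\widetilde{\bf P}$, by (2.1) and the triangle inequality. It is time-diagonalized with orthogonal $V$ and $W=I$. This is the device of [10, 11]. Theorem 8 shows that no choice of temporal basis extends it uniformly to all matrices satisfying (1.1).

## 4. Examples

In both examples $T=1$. All numbers below are evaluations of the proved formulas; no numerical experiments are reported.

**Example 1 (heat equation).** Let $L_h$ be the five-point negative Laplacian on the unit square, as in [1]. Its smallest eigenvalue is at most $2\pi^2$. By Theorems 3 and 6, the supremum of those $\alpha\in(0,1]$ with $\sigma({\bf P}_\alpha^{-1}{\bf K})\subset[3/8,3/2]$ lies between $1/(27\Theta)$ and $65/\Theta$. The table lists the guaranteed values of α for $N=800$, rounded to two digits.

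| $\gamma$ | Bound $\nu$ of [1] | ${\bf P}_\alpha$, Theorem 3 | ${\bf P}_{\alpha,\omega}$, Theorem 4 with $Y_0=N$ |
|---|---|---|---|
| $10^{-7}$ | $3.6\times10^{-4}$ | $2.6\times10^{-3}$ | $1.8\times10^{-2}$ |
| $10^{-3}$ | $3.6\times10^{-6}$ | $2.6\times10^{-4}$ | $5.6\times10^{-3}$ |
| $10$ | $3.6\times10^{-8}$ | $4.6\times10^{-5}$ | $2.4\times10^{-3}$ |

**Example 2 (convection–diffusion).** Let $\mathcal L=-a\partial_{xx}+\partial_x$ on $(0,1)$ with $0\le a\le1$. Central differences with $h=1/(J+1)$ give

$$
L_h=aL_2+L_1,\qquad L_2=\frac1{h^2}{\rm tridiag}(-1,2,-1),\qquad L_1=\frac1{2h}{\rm tridiag}(-1,0,1). \tag{4.1}
$$

The range $h/2\le a\le h$ is the upwind scheme with physical diffusion at most $h/2$.

**Theorem 9.** Let $T=1$ and $\gamma\le1$, and let $L_h$ be given by (4.1). Put

$$
Q_*=\max\Big\{1,\ \frac{\gamma^{1/4}}{\sqrt{a+h+\tau^2}}\Big\}.
$$

(i) Every time-diagonalized preconditioner has $\kappa\,{\rm cond}(W)^2\ge2\cdot10^{-6}\,Q_*$.

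(ii) If $a+h\le\tau^2$ or $h/2\le a\le h$, then Theorem 4 applies with $Q_0\le2Q_*$. In these cases the bound in (i) is attained up to an absolute constant.

**Proof.** (i) Let $|b|\le1/h$, and choose $\theta\in[-\pi/2,\pi/2]$ with $\sin\theta=-hb$. Then $|\theta|\le\pi h|b|/2$. Define

$$
w^\pm_j=e^{{\bf i}j(\theta\pm\pi h)},\qquad w=w^+-w^- .
$$

This sequence vanishes at $j=0$ and $j=J+1$, and $\|w\|^2=2(J+1)$. Hence $L_h^{\rm T}w=\lambda_+w^+-\lambda_-w^-$, where

$$
\lambda_\pm=\frac{4a}{h^2}\sin^2\frac{\theta\pm\pi h}2-\frac{\bf i}h\sin(\theta\pm\pi h).
$$

These numbers satisfy

$$
|\lambda_\pm-{\bf i}b|\le\pi^2a\Big(\frac{|b|}2+1\Big)^2+\pi\le\frac{\pi^2}2ab^2+2\pi^2+\pi .
$$

Since $\|w^\pm\|=\sqrt J$, we obtain

$$
\frac{\|(L_h^{\rm T}-{\bf i}bI)w\|}{\|w\|}\le\sqrt2\,\max_\pm|\lambda_\pm-{\bf i}b|\le7ab^2+33 .
$$

With $\eta=\tau b/2$, the corresponding residual for $A^{\rm T}$ is at most $14a\eta^2/\tau+33\tau/2$. Now set

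$$
\delta=\frac{66\,\tau}{\sqrt\gamma},\qquad Y=\frac\tau{56(a+h+\tau^2)} .
$$

Then $\delta\ge\delta_0=\tau/\sqrt\gamma$ and $Y\le\min\{N,\tau/(2h)\}$, and (3.4) holds. Theorem 8 gives (i), because $6400\sqrt{66\cdot56}<5\cdot10^5$.

(ii) Suppose first that $a+h\le2\tau^2$. Then the choice $Y_0=N$ gives $Q_0=\max\{1,\gamma^{1/4}/\tau\}\le\sqrt3\,Q_*$.

In the remaining case, $h/2\le a\le h$ and $\tau^2<h$, so $a+h+\tau^2\le3h$. For every $w$,

$$
\|L_1w\|^2\le w^*L_2w,\qquad \|L_2w\|^2\le4h^{-2}\,w^*L_2w,\qquad {\rm Re}(w^*L_hw)=a\,w^*L_2w .
$$

The first inequality holds because a central difference is the average of two one-sided differences. Consequently

$$
\|L_hw\|^2\le\frac{(1+2a/h)^2}a\,{\rm Re}(w^*L_hw)\le\frac9h\,{\rm Re}(w^*L_hw).
$$

By the Cauchy–Schwarz inequality, $\|Mw\|^2\le(c+9\tau/(2h))\,{\rm Re}(w^*Mw)$. So $Y_0=c/4+9\tau/(8h)$ is admissible, and

$$
\frac{Y_0}{\delta_0}=\frac18+\frac{9\sqrt\gamma}{8h}\le\frac18+\frac{27}8Q_*^2\le4Q_*^2 .
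$$

Hence $Q_0\le2Q_*$. □

For fixed $\gamma\le1$, the smallest ${\rm cond}(W)$ that permits a spectrum in $[3/8,3/2]$ is therefore of exact order $N^{1/2}$ when $a+h\le\tau^2$. For the upwind scheme with $h=\tau$ and $h/2\le a\le h$, it is of exact order $N^{1/4}$.

## 5. Concluding Remarks

For fixed $T$ and $\gamma$, the theorem of Lin and Wu uses a time transform with condition number of order $N^2$. Their preconditioner needs only order $N$, and for the heat equation no block α-circulant factor needs less. A rank-one correction reaches order $N^{1/2}$. No time-diagonalized preconditioner improves this order uniformly over spatial matrices with positive semidefinite symmetric part.

The constants in the lower bounds are small and have not been optimized, so the results identify growth rates rather than practical thresholds. The bounds limit spectral equivalence; they do not exclude fast Krylov convergence due to clustering. They also do not cover rectangular time transforms or further rounds of spatial solves. Whether Theorem 9(i) is attained when $a$ is much larger than both $h$ and $\tau^2$ remains open.
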